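\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}
\allowdisplaybreaks

\begin{document}
\title{Delay-Aware Hierarchical Federated Learning:\\ Convergence from One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-aware hierarchical federated learning ({\tt DFL}) lets devices keep training while a global average is in transit, and then mixes that stale average into their models. Lin, Hosseinalipour, Michelusi and Brinton bounded its mean-square error by $2Y_1^2\eta_k+2Y_3^2\eta_k^2$ for smooth, strongly convex losses, where $\eta_k$ is the step size. Their proof follows three error sequences and diagonalizes a coupled system. We prove the bound with one scalar recursion. The idea is to compare {\tt DFL} with a run of the same algorithm on quadratic losses of equal curvature, whose network average never leaves the optimum. The proof needs weaker conditions on the step size and the combiner weight, and it gives a smaller leading constant. A separate calculation recovers the original explicit constants, after two errors in their printed formulas are corrected.
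\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, devices run stochastic gradient descent (SGD) on their own data, and a server averages their models from time to time. When the server is far away, the average is out of date by the time it returns. The {\tt DFL} method of Lin et al.~\cite{dfl} is designed for this situation. Nearby edge servers average models within subnets, and each device blends the delayed global average with its current model.

The main theorem of~\cite{dfl} is an $\mathcal O(1/k)$ bound on the mean-square error after $k$ global synchronizations. A proof has to deal with three features of the method. (i)~\textit{Drift:} the local gradients do not vanish at the optimum, so the devices move apart even if they start there. (ii)~\textit{Incomplete synchronization:} part of this disagreement survives each global step. (iii)~\textit{Irregular local aggregation:} the update map changes with time, so there is no single fixed point to aim at. The proof in~\cite{dfl} tracks a subnet deviation, a dispersion and an optimality gap. It solves the coupled dynamics of the last two by an eigen-decomposition, estimates the solution by binomial expansions, and ends with three simultaneous inductions.

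We subtract the drift before estimating anything. If all losses are quadratics with the same curvature, devices that start at the optimum move apart, but their average stays there, whatever the delay and the aggregation schedule. The true iterates contract toward such a run, up to the SGD noise and an error of order $\eta_k^2$ per step. The distance between the two runs is then the only error that needs to be tracked.

\textbf{Summary of Contributions}:
\begin{itemize}
\item We prove the convergence theorem of~\cite{dfl} on its whole parameter range, and on a larger one (Theorem~\ref{thm:main}). The only imported result is a textbook inequality for smooth, strongly convex functions.
\item Our leading constant $Y_1$ does not depend on the data heterogeneity. Diversity both across and within subnets enters only the $\eta_k^2$ term.
\item The constants printed in the appendix of~\cite{dfl} contain two errors, one of which makes the printed bound false at $k=0$. We show that our argument also gives the bound with those constants once they are corrected (Corollary~\ref{cor:orig}).
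\end{itemize}

Section~\ref{sec:rw} reviews the ideas we build on. Section~\ref{sec:model} fixes the model and recalls the theorem. Sections~\ref{sec:inter} and~\ref{sec:general} contain the complete proof. The appendix is needed only for the comparison of constants.

\section{Related Work}\label{sec:rw}

We group earlier analyses by the object against which they measure the iterates.

\textbf{Averaged Iterates.}
The usual analysis of local and decentralized SGD pairs a recursion for the network average with a bound on the disagreement~\cite{stich,khaled,koloskova}. It is known from~\cite{khaled,koloskova} that, for convex losses, heterogeneity need only be measured at the optimum. The proof in~\cite{dfl} is a hierarchical argument of this kind, and it is the only earlier proof for {\tt DFL} that we know of. A two-dimensional error system is also diagonalized in the recent analysis~\cite{ren} of decentralized gradient descent with time-varying mixing.

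\textbf{Fixed Points.}
Larsson and Michelusi~\cite{larsson} treat decentralized gradient methods as noisy contractions. They control a root-mean-square distance to the orbit of a fixed point by a scalar recursion, and separately bound the distance from that point to the optimum. We handle the noise in the same spirit, but we have no fixed point to locate. Versini et al.~\cite{versini} expand the fixed point of decentralized gradient descent. Its first-order disagreement is linear in the local gradients at the optimum, as our reference run is.

\textbf{Moving Reference Points.}
The closest idea is due to Mishchenko, Khaled and Richt\'arik~\cite{rr}. They compare random reshuffling with points obtained by starting at the optimum and stepping along gradients evaluated there. In~\cite{fedrr} they carry this over to FL through a product-space formulation. Our reference run is an adaptation of theirs. In {\tt DFL} the reference is not reset by synchronization, so we rely on its network average being invariant and its size remaining of order $\eta_k$. We also give it the curvature $(\beta+\mu)/2$, so that one inequality yields both the contraction and the comparison error.

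\section{System Model and Learning Procedure}\label{sec:model}

This section recalls the setting of~\cite{dfl} and the statement to be proved.

\subsection{Network and Machine Learning Model}

The devices are partitioned into subnets $\mathcal S_1,\dots,\mathcal S_N$. Device $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$. The subnet and global losses are
\[
\bar F_c=\sum_{i\in\mathcal S_c}\rho_{i,c}F_i,\qquad F=\sum_{c=1}^N\varrho_c\bar F_c,
\]
where each family of weights is positive and sums to one. For $i\in\mathcal S_c$, put $\pi_i=\varrho_c\rho_{i,c}$.

\begin{assumption}[Loss Functions]\label{as:loss}
Every $F_i$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient, where $0<\mu<\beta$.
\end{assumption}

Let $\w^*$ be the minimizer of $F$, and put $\nu=(\beta+\mu)/2$ and $\kappa=(\beta-\mu)/2$.

\begin{fact}\label{fact}
For every device $i$ and every $\mathbf x\in\mathbb R^M$,
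\[
\nabla F_i(\w^*+\mathbf x)=\nabla F_i(\w^*)+\nu\mathbf x+R_i(\mathbf x),\qquad\text{where }\|R_i(\mathbf x)\|\le\kappa\|\mathbf x\|.
\]
\end{fact}
\begin{proof}
Let $\mathbf u=\nabla F_i(\w^*+\mathbf x)-\nabla F_i(\w^*)$. Under Assumption~\ref{as:loss}, \cite[Theorem~2.1.12]{nesterov} states that $(\beta+\mu)\mathbf u^\top\mathbf x\ge\|\mathbf u\|^2+\beta\mu\|\mathbf x\|^2$. Completing the square gives $\|\mathbf u-\nu\mathbf x\|^2\le\kappa^2\|\mathbf x\|^2$.
\end{proof}

\begin{definition}[Gradient Diversity]\label{def:div}
The nonnegative constants $\delta,\omega,\delta_c,\omega_c$ satisfy, for all $\w$, $c$ and $i\in\mathcal S_c$,
\begin{align*}
\|\nabla\bar F_c(\w)-\nabla F(\w)\|&\le\delta+2\omega\beta\|\w-\w^*\|,\\
\|\nabla F_i(\w)-\nabla\bar F_c(\w)\|&\le\delta_c+2\omega_c\beta\|\w-\w^*\|.
\end{align*}
\end{definition}
We use these inequalities only at $\w=\w^*$.

\subsection{The {\tt DFL} Procedure}

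Fix an interval length $\tau$, a delay $\Delta\in\{0,\dots,\tau-1\}$ and a combiner weight $\alpha\in[0,1)$. Put
\[
n=\tau-\Delta,\qquad t_k=k\tau,\qquad \eta_k=\frac{\eta_0}{1+\gamma k},
\]
where $\gamma\ge0$ and $\eta_0>0$ (called $\eta_{\max}$ in~\cite{dfl}). The global model is $\bar\w^{(t)}=\sum_i\pi_i\w_i^{(t)}$. All devices start from the same point, at distance $e_0$ from $\w^*$.

\textbf{Local SGD:} For $t_k\le t<t_{k+1}$, device $i$ computes
$\widetilde\w_i^{(t+1)}=\w_i^{(t)}-\eta_k\big(\nabla F_i(\w_i^{(t)})+\boldsymbol\varepsilon_i^{(t)}\big)$, where $\boldsymbol\varepsilon_i^{(t)}$ is the sampling noise.

\textbf{Local Aggregation:} Subnet $c$ has an indicator $\Theta_c^{(t+1)}\in\{0,1\}$, which may depend on the samples drawn so far. If it is $1$, every $i\in\mathcal S_c$ sets $\w_i^{(t+1)}=\sum_{j\in\mathcal S_c}\rho_{j,c}\widetilde\w_j^{(t+1)}$. Otherwise $\w_i^{(t+1)}=\widetilde\w_i^{(t+1)}$.

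\textbf{Local-Global Combiner:} At time $t_{k+1}$, after these two steps, every device makes the replacement
\[
\w_i^{(t_{k+1})}\leftarrow(1-\alpha)\bar\w^{(t_{k+1}-\Delta)}+\alpha\w_i^{(t_{k+1})}.
\]

\begin{assumption}[SGD Noise]\label{as:noise}
Conditionally on all samples drawn before time $t$, the noise $\boldsymbol\varepsilon_i^{(t)}$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Aggregation Schedule]\label{as:sched}
At all times, $2\sum_c\varrho_c(1-\Theta_c^{(t)})\delta_c^2\le\phi^2$.
\end{assumption}

Assumption~3 of~\cite{dfl} has a further nonnegative term on the left, so it implies ours.

\subsection{The Convergence Statement}

Following~\cite{dfl}, define
\begin{gather*}
S=\sqrt{1+8\omega},\qquad \lambda_\pm=\frac12-\frac\mu\beta\pm\frac S2,\qquad Q(\lambda)=(1+\lambda)^\tau-1-\tau\lambda,\\
C_2=\frac{2\beta}{S}\big[(1+\lambda_+)^\tau-1\big],\qquad \Gamma=n\mu\eta_0-\eta_0^2\beta^2Q(\lambda_+).
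\end{gather*}
Here $\Gamma$ is the quantity $\eta_{\max}\beta C_3$ of that paper. Its Theorem~1 assumes
\begin{equation}\label{eq:old}
\begin{gathered}
\eta_0<\min\Big\{\frac2{\beta+\mu},\frac{n\mu}{\beta^2Q(\lambda_+)}\Big\},\qquad
\gamma<\min\big\{1-(1-\mu\eta_0)^{2n},\,\Gamma\big\},\\
\alpha(1+\gamma)\Big[(1+\lambda_+)^\tau+\frac{2\omega C_2^2\eta_0^2}{\Gamma-\gamma}\Big]<1,
\end{gathered}
\end{equation}
and asserts that there are constants $Y_1,Y_3$ with
\begin{equation}\label{eq:goal}
\E\|\bar\w^{(t_k)}-\w^*\|^2\le2Y_1^2\eta_k+2Y_3^2\eta_k^2\qquad\text{for all }k\ge0.
\end{equation}
Since $\lambda_+>0$, the conditions~\eqref{eq:old} imply
\begin{equation}\label{eq:new}
\eta_0\le\frac2{\beta+\mu},\qquad\gamma<n\mu\eta_0,\qquad\alpha(1+\gamma)<1.
\end{equation}
We prove~\eqref{eq:goal} under~\eqref{eq:new} alone.

\section{Convergence Analysis of {\tt DFL}}\label{sec:conv}

Assumptions~\ref{as:loss}--\ref{as:sched} and the conditions~\eqref{eq:new} hold throughout this section. We write
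\[
r_k=1-\mu\eta_k\in(0,1),\qquad g^2=\delta^2+\frac{\phi^2}2,\qquad
\theta=\frac{\alpha(1+\gamma)\tau}{1-\alpha(1+\gamma)},\qquad H=\frac\kappa\mu(\theta+\tau-1).
\]
Note that $\eta_k/\eta_{k+1}=1+\gamma\eta_k/\eta_0\le1+\gamma$.

\subsection{Intermediate Quantities and Results}\label{sec:inter}

\subsubsection{Stacked Errors}
For a family $\X=(\mathbf x_i)$ with one vector per device, let $\|\X\|^2=\sum_i\pi_i\|\mathbf x_i\|^2$. Let $J$ replace every $\mathbf x_i$ by the global average, and let $P_{k,s}$ be the local aggregation at time $t_k+s+1$. These maps are linear, they do not increase the norm (by Jensen's inequality), and $JP_{k,s}=J^2=J$.

Let $\X_{k,s}=(\w_i^{(t_k+s)}-\w^*)_i$ for $0\le s\le\tau$. The value at $s=\tau$ is taken before the combiner acts, and $\X_{k+1,0}$ is the value after it. Put $\G=(\nabla F_i(\w^*))_i$, and stack the remainders and noises in the same way. By Fact~\ref{fact}, {\tt DFL} reads
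\begin{align}
\X_{k,s+1}&=P_{k,s}\big[(1-\nu\eta_k)\X_{k,s}-\eta_k\G-\eta_kR(\X_{k,s})-\eta_k\boldsymbol\varepsilon_{k,s}\big],\label{eq:X}\\
\X_{k+1,0}&=(1-\alpha)J\X_{k,n}+\alpha\X_{k,\tau}.\label{eq:Xsync}
\end{align}

\subsubsection{The Reference Run}
Delete the remainder and the noise, and start from $\Z_{0,0}=0$:
\begin{align}
\Z_{k,s+1}&=P_{k,s}\big[(1-\nu\eta_k)\Z_{k,s}-\eta_k\G\big],\label{eq:Z}\\
\Z_{k+1,0}&=(1-\alpha)J\Z_{k,n}+\alpha\Z_{k,\tau}.\label{eq:Zsync}
\end{align}
This is {\tt DFL} with the same aggregations, started at $\w^*$, on quadratics of curvature $\nu$ whose gradients at $\w^*$ agree with those of the $F_i$.

\begin{lemma}[The reference run is centered and small]\label{lem:ref}
On every sample path, $J\Z_{k,s}=0$ and $\|\Z_{k,s}\|\le(\theta+s)g\eta_k$.
\end{lemma}
\begin{proof}
We have $J\G=0$ because $\nabla F(\w^*)=0$. Hence~\eqref{eq:Z} and~\eqref{eq:Zsync} both preserve $J\Z=0$. Splitting each subnet's gradients into their mean and the deviations from it gives
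\[
\|P_{k,s}\G\|^2\le\sum_c\varrho_c\big[\delta^2+(1-\Theta_c^{(t_k+s+1)})\delta_c^2\big]\le g^2,
\]
by Definition~\ref{def:div} and Assumption~\ref{as:sched}. Since $0\le1-\nu\eta_k\le1$, each step~\eqref{eq:Z} adds at most $g\eta_k$ to the norm. The induction passes to the next interval because
\[
\|\Z_{k+1,0}\|=\alpha\|\Z_{k,\tau}\|\le\alpha(1+\gamma)(\theta+\tau)g\eta_{k+1}=\theta g\eta_{k+1}.\qedhere
\]
\end{proof}

\subsubsection{Distance to the Reference Run}
Put $\D_{k,s}=\X_{k,s}-\Z_{k,s}$ and $d_{k,s}=(\E\|\D_{k,s}\|^2)^{1/2}$. Then $d_{0,0}=e_0$. Because the reference run is centered,
\begin{equation}\label{eq:readout}
\E\|\bar\w^{(t_k)}-\w^*\|^2=\E\|J\D_{k,0}\|^2\le d_{k,0}^2.
\end{equation}

\begin{lemma}[One-step behavior]\label{lem:step}
For $0\le s<\tau$ we have $d_{k,s+1}\le\psi_k(d_{k,s})$, where
\[
\psi_k(u)=\sqrt{r_k^2u^2+\eta_k^2\sigma^2}+(1-r_k)Hg\eta_k .
\]
\end{lemma}
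\begin{proof}
Subtracting~\eqref{eq:Z} from~\eqref{eq:X} cancels $\G$:
\[
\D_{k,s+1}=P_{k,s}[\mathbf V-\eta_k\boldsymbol\varepsilon_{k,s}],\qquad
\mathbf V=(1-\nu\eta_k)\D_{k,s}-\eta_kR(\D_{k,s}+\Z_{k,s}).
\]
Let $b=(1-r_k)Hg\eta_k=\kappa(\theta+\tau-1)g\eta_k^2$. Fact~\ref{fact}, the identity $\nu-\kappa=\mu$ and Lemma~\ref{lem:ref} give
\[
\|\mathbf V\|\le(1-\nu\eta_k+\kappa\eta_k)\|\D_{k,s}\|+\kappa\eta_k\|\Z_{k,s}\|\le r_k\|\D_{k,s}\|+b.
\]
The vector $\mathbf V$ is determined by earlier samples, so it is uncorrelated with $\boldsymbol\varepsilon_{k,s}$. Dropping $P_{k,s}$ and using Minkowski's inequality,
\[
d_{k,s+1}^2\le\E\|\mathbf V\|^2+\eta_k^2\sigma^2\le(r_kd_{k,s}+b)^2+\eta_k^2\sigma^2\le\psi_k(d_{k,s})^2.\qedhere
\]
\end{proof}

The subnets no longer appear in this recursion. The next result disposes of the delay: a bound that has improved after $n$ steps remains valid for the other $\Delta$ steps.

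\begin{proposition}[Behavior across a global synchronization]\label{prop:round}
Let $u\ge d_{k,0}$ and
\[
u'=\sqrt{r_k^{2n}u^2+n\eta_k^2\sigma^2}+(1-r_k^n)Hg\eta_k .
\]
If $u'\le u$, then $d_{k+1,0}\le u'$.
\end{proposition}
\begin{proof}
The map $\psi_k$ is increasing on $[0,\infty)$, so $d_{k,s}\le\psi_k^s(u)$, where $\psi_k^s$ is its $s$-th iterate. Also $\psi_k(v+v')\le\psi_k(v)+r_kv'$ for $v,v'\ge0$. Induction on $s$ therefore gives
\[
\psi_k^s(u)\le\sqrt{r_k^{2s}u^2+s\eta_k^2\sigma^2}+(1-r_k^s)Hg\eta_k .
\]
In particular $\psi_k^n(u)\le u'\le u$. An orbit of an increasing map is monotone, so this orbit is nonincreasing. Hence $d_{k,s}\le u'$ for $n\le s\le\tau$. Subtracting~\eqref{eq:Zsync} from~\eqref{eq:Xsync} now gives $d_{k+1,0}\le(1-\alpha)d_{k,n}+\alpha d_{k,\tau}\le u'$.
\end{proof}

\subsection{General Convergence Behavior}\label{sec:general}

\begin{theorem}[Sublinear Convergence of {\tt DFL}]\label{thm:main}
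Let Assumptions~\ref{as:loss}--\ref{as:sched} hold. Under~\eqref{eq:new}, and in particular under~\eqref{eq:old},
\[
\E\|\bar\w^{(t_k)}-\w^*\|^2\le2Y_1^2\eta_k+2Y_3^2\eta_k^2\qquad\text{for all }k\ge0,
\]
where, with $y=1-\gamma/(n\mu\eta_0)\in(0,1]$,
\begin{equation}\label{eq:Y}
Y_1^2=\frac{(1+\gamma)n\eta_0\sigma^2}{1-r_0^{2n}},\qquad
Y_3=\max\Big\{\frac{e_0}{\eta_0},\ \frac{(1+\gamma)Hg}{y}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $u_k=(2Y_1^2\eta_k+2Y_3^2\eta_k^2)^{1/2}$, a nonincreasing sequence. By~\eqref{eq:readout}, it suffices to show $d_{k,0}\le u_k$. This holds at $k=0$ because $e_0\le Y_3\eta_0$. Assume it at $k$, and write
\[
\eta=\eta_k,\quad\eta'=\eta_{k+1},\quad q=r_k^n,\quad A=\sqrt{q^2u_k^2+n\eta^2\sigma^2},\quad f=(1-q)Hg\eta .
\]
By Proposition~\ref{prop:round}, we only need $A+f\le u_{k+1}$.

First we check that the contraction outpaces the decay of the step size. Put $\chi=q\eta/\eta'$ and $\xi=1-\chi$. Since $1-q=\mu\eta\sum_{j=0}^{n-1}r_k^j\ge n\mu\eta q$,
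\begin{equation}\label{eq:xi}
\xi=1-q-(1-y)n\mu\eta q\ge y(1-q)>0 .
\end{equation}
Together with $\eta\le(1+\gamma)\eta'$, this gives $f\le\xi Y_3\eta'$. Next, $\eta/(1-q^2)=\big(\mu\sum_{j=0}^{2n-1}r_k^j\big)^{-1}$ is largest at $k=0$, so $n\eta^2\sigma^2\le(1-q^2)Y_1^2\eta'$. Thus
\begin{equation}\label{eq:key}
n\eta^2\sigma^2+f^2/\xi\le(1-q^2)Y_1^2\eta'+\xi Y_3^2\eta'^2 .
\end{equation}
Adding $q^2u_k^2=2q\chi Y_1^2\eta'+2\chi^2Y_3^2\eta'^2$ to both sides gives
\[
A^2+f^2/\xi\le(1+2q\chi-q^2)Y_1^2\eta'+(1-\chi+2\chi^2)Y_3^2\eta'^2\le\frac{1+\chi^2}2\,u_{k+1}^2,
\]
because both coefficients are at most $1+\chi^2$. Finally, by the Cauchy--Schwarz inequality and $1-\chi^2\ge\xi(1+\chi^2)$,
\[
(A+f)^2\le\frac{2A^2}{1+\chi^2}+\frac{2f^2}{1-\chi^2}\le\frac2{1+\chi^2}\big(A^2+f^2/\xi\big)\le u_{k+1}^2 .\qedhere
\]
\end{proof}

For $\gamma>0$, Theorem~\ref{thm:main} gives the rate $\mathcal O(1/k)$, and $\mathcal O(1/k^2)$ when the gradients are exact. The slopes $\omega$ and $\omega_c$ play no role. The upper limits on $\eta_0$ and $\alpha$ in~\eqref{eq:old} decay exponentially in $\tau$, whereas those in~\eqref{eq:new} do not involve $\tau$.

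Like~\cite{dfl}, we have taken all intervals to have length $\tau$. The same proof covers any deterministic sequences $\tau_k,\Delta_k,\alpha_k$ with $n\le\tau_k-\Delta_k\le\tau_k\le\tau$ and $0\le\alpha_k\le\alpha$.\footnote{The theorem in~\cite{dfl} writes the interval length as ``$\le\tau$'', under that paper's standing convention $\tau_k=\tau$. Arbitrarily short intervals cannot be allowed. For $\tau=3$, $\Delta=0$ and small $\eta_0$, the conditions~\eqref{eq:old} admit $\gamma=5\mu\eta_0/2$. One exact gradient step per interval on $\mu w^2/2$ then leaves a squared error of order $k^{-4/5}$.}

\subsection{Relation to the Original Constants}\label{sec:const}

The appendix of~\cite{dfl} proposes the values
\[
\widehat Y_1^2=\frac{m\eta_0(\sigma^2+\phi^2)}{C_1-\gamma},\qquad
\widehat Y_3=\max\Big\{\eta_0e_0,\ \frac{(C_2Y_2+K_2\delta)\eta_0}{\Gamma-\gamma}\Big\},
\]
where $m=(1-\alpha)n+\alpha\tau$, $C_1=1-(1-\alpha)r_0^{2n}-\alpha r_0^{2\tau}$, and
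\[
K_1=\frac{\mu[(1+\lambda_+)^\tau-1]}{-\beta\lambda_+\lambda_-},\qquad
K_2=\frac\beta S\sum_{j=2}^\tau\binom\tau j\big(\lambda_+^{j-1}-\lambda_-^{j-1}\big).
\]
The constant $Y_2$ is defined there as a maximum of two expressions, the first of which gives
\begin{equation}\label{eq:Y2}
Y_2\ge\frac{\alpha(1+\gamma)K_1\delta}{1-\alpha(1+\gamma)(1+\lambda_+)^\tau}.
\end{equation}
Two of these formulas need correction.

\textbf{Initial Error:} The entry $\eta_0e_0$ should be $e_0/\eta_0$. Take one device with exact gradients and $\delta=0$, and let $\sigma,\phi,\alpha\to0$. Then $\widehat Y_1$ and $Y_2$ tend to zero, and the printed bound at $k=0$ becomes $e_0^2\le2\eta_0^4e_0^2$. This is false for $e_0>0$ and $\eta_0\le1/2$.

\textbf{Drift Coefficient:} For a run started at $\w^*$, \cite[Proposition~1]{dfl} bounds the dispersion of the noise-free subnet models at time $t_1$ by $\alpha K_1\delta\eta_0$. For two equally weighted one-device subnets with losses $\mu w^2/2\pm\delta w$, that dispersion is $\alpha\delta(1-r_0^\tau)/\mu$. Letting $\eta_0\to0$ shows that the proposition requires $K_1\ge\tau$. The printed $K_1$, however, tends to zero as $\mu/\beta\to0$ with $\omega>0$ fixed. We replace it by $\max\{K_1,\tau\}$ and make no claim for smaller values.

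\begin{corollary}[The original constants]\label{cor:orig}
Let Assumptions~\ref{as:loss}--\ref{as:sched} and the conditions~\eqref{eq:old} hold, with $\tau\ge2$. Then~\eqref{eq:goal} holds with $\widehat Y_1$ as printed, and with $\widehat Y_3$ after these two corrections.
\end{corollary}

The restriction $\tau\ge2$ is implicit in~\eqref{eq:old}, since the denominator $Q(\lambda_+)$ vanishes at $\tau=1$. Theorem~\ref{thm:main} has no such restriction. The corollary needs no further analysis of the algorithm. It follows by checking~\eqref{eq:key} for other constants, which is done in the appendix.

\section{Conclusion and Future Work}

The convergence of {\tt DFL} follows from one scalar recursion, for the distance to a quadratic reference run that stays centered at the optimum. The argument uses strong convexity of every local loss, as~\cite{dfl} does. It would be useful to adapt it to the case where only the global loss is strongly convex, and to capture the variance reduction from averaging independent noise across devices.

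\appendices
\section{Proof of Corollary~\ref{cor:orig}}

Put $\ell=1-\mu/\beta\in(0,1)$ and $Q=Q(\ell)$. Since $\ell\le\lambda_+$, the conditions~\eqref{eq:old} give
\begin{equation}\label{eq:use}
\gamma<1,\qquad\gamma<n\mu\eta_0-\eta_0^2\beta^2Q,\qquad\alpha(1+\gamma)<(1+\ell)^{-\tau}.
\end{equation}
We bound $H$, use that bound to move $\phi$ from $Y_3$ to $Y_1$, and then compare the constants.

\subsection{Bounding $H$}

We claim that
\begin{equation}\label{eq:H}
H^2\le i-1+\frac{2Q}{i(1-\ell)^2}\qquad\text{for }2\le i\le\tau .
\end{equation}
Put $j=\tau-1$, $v=j\ell$, $z=(j-1)\ell^2$ and $c=\tau/i\ge1$. By~\eqref{eq:use}, $\ell\theta\le\tau\ell/((1+\ell)^\tau-1)\le2/(2+v)$. Hence
\[
4(1-\ell)^2H^2=(v+\ell\theta)^2\le v^2+\frac{4(1+v)^2}{(2+v)^2}\le1+v+v^2=1+j(\ell+\ell^2+z).
\]
The terms of degree $2$, $3$ and $4$ in $Q$ give
\[
8Q/i\ge cj\big[4\ell^2+\tfrac43\ell z+\tfrac13z(z-\ell^2)\big]\ge cj\big[4\ell^2+\ell z+\tfrac13z^2\big].
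\]
Let $p(x)=x-3x^2+\frac34(1-x)^2=(3-2x-9x^2)/4$, which is decreasing for $x\ge0$. Subtracting the last two displays and maximizing over $z\in\mathbb R$,
\begin{align*}
4(1-\ell)^2H^2-8Q/i&\le1+j\big[\ell-3c\ell^2+(1-c\ell)z-\tfrac c3z^2\big]\\
&\le1+\tfrac jc\,p(c\ell)\le1+\tfrac jc\,p(\ell).
\end{align*}
Now $j/c=i-i/\tau$ lies in $[i-1,2(i-1)]$, so the right side is at most $(i-1)\max\{1+p(\ell),1+2p(\ell)\}$. This maximum is at most $4(1-\ell)^2$, because
\begin{align*}
4(1-\ell)^2-1-p(\ell)&=\tfrac14(3-5\ell)^2\ge0,\\
4(1-\ell)^2-1-2p(\ell)&=\tfrac12(3-14\ell+17\ell^2)>0 .
\end{align*}
This proves~\eqref{eq:H}.

\subsection{Moving $\phi$ to the First-Order Term}

Use the notation from the proof of Theorem~\ref{thm:main}, and put $w=1-q$, $x=n\mu\eta$ and $B=Q/(n(1-\ell))^2$. We claim that
\begin{equation}\label{eq:move}
w^2H^2\le2n\xi .
\end{equation}
The equality in~\eqref{eq:xi} can be written as
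\begin{equation}\label{eq:split}
\frac\xi{w^2}=(1-y)\frac{w-qx}{w^2}+y\,\frac{x-w}{xw}+\frac yx .
\end{equation}
We bound the three fractions on the right.
\begin{itemize}
\item Since $x\le\ln(1/q)\le(q^{-1}-q)/2$, we have $w-qx\ge w^2/2$.
\item By concavity of $s\mapsto1-r_k^s$, we have $1-r_k^s\ge sw/n$ for $0\le s\le n$. Hence $x-w=\mu\eta\sum_{s=0}^{n-1}(1-r_k^s)\ge xw(n-1)/(2n)$.
\item By~\eqref{eq:use}, $y\ge\eta_0\beta^2Q/(n\mu)\ge xB$.
\end{itemize}
Therefore $2n\xi/w^2\ge n-1+2nB$. For $n\ge2$, this is at least $H^2$ by~\eqref{eq:H} with $i=n$. For $n=1$ we have $w=x<1$, and~\eqref{eq:split} equals $1-y+y/x\ge\max\{1,B\}$. Then $2\xi/w^2\ge1+B\ge H^2$ by~\eqref{eq:H} with $i=2$. This proves~\eqref{eq:move}.

Since $f^2=w^2H^2\eta^2(\delta^2+\phi^2/2)$, inequality~\eqref{eq:move} gives
\[
n\eta^2\sigma^2+f^2/\xi\le n\eta^2(\sigma^2+\phi^2)+(wH\delta\eta)^2/\xi .
\]
So~\eqref{eq:key} also holds when $(\sigma^2,g)$ is replaced by $(\sigma^2+\phi^2,\delta)$ in the constants~\eqref{eq:Y}. The induction in Theorem~\ref{thm:main} uses the constants only through~\eqref{eq:key} and $Y_3\ge e_0/\eta_0$. Hence~\eqref{eq:goal} holds with
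\begin{equation}\label{eq:Yalt}
Y_1^2=\frac{(1+\gamma)n\eta_0(\sigma^2+\phi^2)}{1-r_0^{2n}},\qquad
Y_3=\max\Big\{\frac{e_0}{\eta_0},\ \frac{(1+\gamma)n\mu H\delta\,\eta_0}{n\mu\eta_0-\gamma}\Big\}.
\end{equation}

\subsection{Comparing the Constants}

By concavity, $1-r_0^{2\tau}\le(\tau/n)(1-r_0^{2n})$, so $C_1\le(m/n)(1-r_0^{2n})$. Also $\gamma<C_1\le1$, so $0<(1+\gamma)(C_1-\gamma)\le C_1$. Thus $Y_1\le\widehat Y_1$ in~\eqref{eq:Yalt}.

For $Y_3$, note that $0<\Gamma-\gamma\le n\mu\eta_0-\gamma$ and $n\mu H\le\beta\ell\big[\binom\tau2+\tau\theta/2\big]$. As $\gamma<1$, it suffices to prove
\begin{equation}\label{eq:last}
C_2Y_2\ge\beta\ell\tau\theta\delta\qquad\text{and}\qquad K_2\ge(1+\gamma)\beta\ell\binom\tau2 .
\end{equation}
With $K_1\ge\tau$, inequality~\eqref{eq:Y2} gives $Y_2\ge\theta\delta$. Moreover $2\lambda_+-\ell S=\ell+(S-1)(1-\ell)\ge0$, so $C_2\ge2\beta\tau\lambda_+/S\ge\beta\ell\tau$. This proves the first inequality.

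For the second, the identity $\sum_{s=0}^{\tau-1}(1+\lambda)^s=\sum_{j=1}^\tau\binom\tau j\lambda^{j-1}$ gives
\[
K_2=\beta\sum_{s=1}^{\tau-1}h_s,\qquad
h_s=\frac{(\ell+\frac12+\frac S2)^s-(\ell+\frac12-\frac S2)^s}{S}\ge(1+\ell)^s-\ell^s .
\]
The last step holds because $h_s$ is a polynomial in $S\ge1$ with nonnegative coefficients. Maximizing the second bound of~\eqref{eq:use} over $\eta_0$, and using $4Q\ge\tau^2\ell^2$, we get
\[
\gamma^2\le\gamma\le\frac{n^2(1-\ell)^2}{4Q}\le\frac{(1-\ell)^2}{\ell^2}.
\]
Hence $(1+\gamma)\ell\le\min\{1,2\ell\}$. Now $h_1=1$, $h_2=1+2\ell$, and $h_s\ge1+s\ell+s^2\ell^2/4\ge2s\ell$ for $s\ge3$. In every case $h_s\ge(1+\gamma)s\ell$. Summing over $s$ gives the second inequality in~\eqref{eq:last}, and the corollary follows.\hfill$\square$

\end{document}
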